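\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\begin{document}

\title{A sharp smoothness threshold for the Lorentzian reduction of a population of oscillatory and excitable elements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An infinite population of pulse-coupled oscillatory and excitable elements reduces to a flow in the plane if its frequencies are Lorentzian. We ask how close to Lorentzian they must be for the planar picture to survive. The pulse is any even, single-humped $C^2$ function. Suppose that the chain recurrent set of the planar flow consists of hyperbolic fixed points, and that the frequency density is close to the Lorentzian in $W^{s,1}$ with $s>1$. We prove that the activity then converges to a steady level from every initial density. Hyperbolic limit cycles are covered when $s>2$. The exponent $1$ is sharp. For every pulse, every nonzero coupling, and an open set of Lorentzians with a globally attracting steady state, there are symmetric unimodal densities, arbitrarily close in $W^{1,1}$, that sustain small oscillations whose slow modulations approximate any prescribed smooth flow on a closed manifold. For $s<1$, and without symmetry or unimodality, the same happens at every linearly stable steady state with nonzero coupling.
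\end{abstract}

\maketitle

\section{Introduction}

In 1987, Kuramoto, Shinomoto, and Sakaguchi~\cite{KSS} found the steady states of a large population of pulse-coupled excitable elements with uniformly distributed frequencies. Three decades later, O'Keeffe and Strogatz~\cite{OS} obtained the dynamics of a closely related model, at the price of making the frequencies Lorentzian. The Ott-Antonsen ansatz~\cite{OA} then leaves a flow in the plane. They found only steady activity for a broad pulse, and found persistent oscillations for a narrow inhibitory one.

The same price is paid throughout the literature on exact firing rate equations, and its effect has been debated. Particular non-Lorentzian distributions are known to change the bifurcations of excitable and oscillatory populations~\cite{LCT,OW,KF}. For spiking neurons, Pietras and Montbri\'o~\cite{PM} found that standard unimodal distributions usually behave alike, with an exception for electrical coupling. Gast \emph{et al.}~\cite{Gast} treat general distributions by fitting them with sums of Lorentzians. Rigorous results on nonanalytic distributions mostly concern the Kuramoto model. They give local stability of steady states, and global stability of incoherence below an explicit coupling bound~\cite{Dietert,DF}. These works leave open in what sense two distributions must be close if they are to have the same long-term dynamics.

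We answer this question near the Lorentzian, for the model of Ref.~\cite{OS}. When the planar flow is nondegenerate and has no cycles, closeness of slightly more than one derivative in $L^1$ preserves the long-term behavior of the activity, for all initial densities and with no restriction to weak coupling. Closeness of exactly one derivative does not. Even among symmetric unimodal distributions, it allows a steady state to give way to small oscillations that are modulated in any way we please.

Several ideas are borrowed. The contraction argument behind Lemmas~\ref{memory} and~\ref{attract} is related to Refs.~\cite{OA2,BP}. The use of a low, steep step to destabilize an equilibrium is due to Hagstrom and Morrison~\cite{HM}, and a sharp Sobolev threshold for nontrivial dynamics was found by Lin and Zeng~\cite{LZ}, both for the Vlasov-Poisson equation. Realizing prescribed dynamics on center and slow manifolds follows Pol\'a\v{c}ik~\cite{Pol} and Vakulenko~\cite{Vak}. The difficulty here is that the coupling and the pulse are fixed, and the only freedom is a small change in one bell-shaped function.

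\section{The model}

After rescaling time, the model of Ref.~\cite{OS} is
\begin{equation}
\dot\theta_i=\omega_i+\cos\theta_i+\frac KN\sum_{j=1}^N P(\theta_j).
\end{equation}
An uncoupled element is excitable if $|\omega_i|<1$ and oscillatory if $|\omega_i|>1$. By a \emph{pulse} we mean a nonconstant even $C^2$ function $P$ on the circle that is nonincreasing on $[0,\pi]$. This includes every $(1+\cos\theta)^n$ with integer $n\ge1$. Write $P(\theta)=\re F(e^{i\theta})$, where $F(\alpha)=\sum_{n\ge0}F_n\alpha^n$ has real coefficients. Since $\sum n|F_n|<\infty$, $F$ is $C^1$ on the closed unit disk.

We work in the limit $N\to\infty$, where the joint density $f(\theta,\omega,t)$ and the \emph{activity} $\sigma$ obey
\begin{equation}
\partial_tf+\partial_\theta\big[(\omega+\cos\theta+K\sigma)f\big]=0,\qquad \sigma(t)=\iint Pf\,d\theta\,d\omega .
\label{kinetic}
\end{equation}
Let $g$ be the probability density of the frequencies. An \emph{initial density} is any nonnegative $f_0\in L^1$ with marginal $g$. Open sets of initial densities refer to the $L^1$ norm. The method of characteristics gives a unique solution for all $t\ge0$.

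We call $g$ \emph{rational} if it is positive and $g(\omega)=\pi^{-1}\im\sum_kc_k/(\omega-z_k)$, a finite sum with $\im z_k>0$ and $\sum c_k=1$. Then $\int gH=\sum c_kH(z_k)$ for every bounded holomorphic $H$ on the upper half plane, and the Ott-Antonsen equations are
\begin{equation}
\dot\alpha_k=V(z_k+K\sigma,\alpha_k),\qquad \sigma=\re\sum_kc_kF(\alpha_k),\qquad V(z,\alpha)=iz\alpha+\tfrac i2(1+\alpha^2),
\label{oa}
\end{equation}
with $|\alpha_k|<1$. The Lorentzian $g_L$ of center $\mu$ and width $\gamma$ has the single pole $\mu+i\gamma$. It gives the planar system
\begin{equation}
\dot Z=V\big(\mu+i\gamma+K\re F(Z),Z\big),\qquad |Z|\le1 .
\label{planar}
\end{equation}

What does \eqref{planar} tell us about \eqref{kinetic} when $g$ is only close to $g_L$? We measure closeness in the Sobolev spaces $W^{s,1}(\R)$ of functions with $s$ integrable derivatives, where $s$ may be fractional.

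\section{Results}

\subsection{Statement of results}

A point is chain recurrent if it can return to itself along orbit segments of duration at least one, joined by arbitrarily small jumps~\cite{Conley}. We call the parameters \emph{regular} if the chain recurrent set of \eqref{planar} consists of finitely many hyperbolic fixed points and hyperbolic limit cycles.

\begin{theorem}\label{robust}
Fix a pulse and regular parameters $(K,\mu,\gamma)$. Let $s>1$ if \eqref{planar} has no limit cycle, and $s>2$ otherwise. If the probability density $g$ is sufficiently close to $g_L$ in $W^{s,1}$, the following hold.

(a) Each fixed point or limit cycle $\Gamma$ of \eqref{planar} has at most one continuation $\sigma_\Gamma(t)$, up to time translation. It is constant for a fixed point and periodic for a cycle, and it tends to the Lorentzian activity on $\Gamma$ as $g\to g_L$.

(b) For every initial density, the activity converges to one of the $\sigma_\Gamma$. For a cycle, this means that $\sigma(t+\cdot)$ approaches the set of translates of $\sigma_\Gamma$, locally uniformly.

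(c) If $\Gamma$ is stable, then $\sigma_\Gamma$ exists and attracts a nonempty open set of initial densities.
\end{theorem}

Here a continuation is a solution, for all real $t$, of the closed equation \eqref{complete} for the activity, whose associated planar variable stays near $\Gamma$.

To describe what happens for $s\le1$, let $X$ be a smooth vector field on a closed manifold $M$. We say that a rational $g$ \emph{realizes $X$ to accuracy $\varepsilon$} if two conditions hold. First, \eqref{oa} has an asymptotically stable invariant $C^1$ manifold $\mathcal N\cong M\times\T^n$, containing no fixed point, on which the coordinate $x\in M$ obeys
\begin{equation}
\dot x=c\,[X(x)+\mathcal E(x,\vartheta)],\qquad \|\mathcal E\|_{C^1}<\varepsilon ,
\label{realize}
\end{equation}
where $c>0$ is a constant and $\vartheta\in\T^n$. Second, for a nonempty open set of initial densities in \eqref{kinetic}, the activity is $\re\sum c_kF(\alpha_k(t))+o(1)$, where $\dot\alpha_k=V(z_k+K\sigma,\alpha_k)$ and $(\alpha_k(t))$ tends to $\mathcal N$. In our construction the $\vartheta_k$ are the phases of small oscillations of the activity, and $x$ is a function of their amplitudes.

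For a fixed point $Z_*$ of \eqref{planar}, put
\begin{equation}
\mu_*=\mu+K\re F(Z_*),\quad z_*=\mu_*+i\gamma,\quad q_*=Z_*F'(Z_*),\quad R=\frac{\im(q_*\bar z_*^{\,2})}{\im q_*}.
\end{equation}
We will see that $\im q_*>0$.

\begin{theorem}\label{wild}
Fix a pulse, a coupling $K\ne0$, and a Lorentzian for which \eqref{planar} has a linearly stable fixed point $Z_*$. For every $(M,X)$ and $\varepsilon>0$, there is a rational density $g$ that realizes $X$ to accuracy $\varepsilon$. It can be chosen in each of the following ways.

(a) For any given $0\le s<1$, with $\|g-g_L\|_{W^{s,1}}<\varepsilon$.

(b) If $R>1$, with $\|g-g_L\|_{W^{1,1}}<\varepsilon$ and $\sup|g/g_L-1|<\varepsilon$.

(c) If $1<R<\mu_*^2$, as in (b), and also symmetric about its mode and strictly decreasing away from it.
\end{theorem}

Linear stability means that both eigenvalues have negative real part. For the broad pulse $1+\cos\theta$ and $Z_*=re^{i\phi}$, the conditions $R>1$ and $R<\mu_*^2$ read, respectively,
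\[
\cos^2\phi>\frac{(1+r^2)^2}{4},\qquad \cos^2\phi<\frac{1-r^2}{3+r^2}.
\]
The first holds, for instance, in a state of high activity with $\mu_*>1$ fixed and $\gamma$ small.

\begin{corollary}\label{cor}
(a) For the broad pulse and $K\ge-2$, Theorem~\ref{robust} applies with any $s>1$ whenever all fixed points of \eqref{planar} are hyperbolic.

(b) For every pulse and every $K\ne0$, there is a nonempty open set of $(\mu,\gamma)$ where \eqref{planar} has a globally attracting fixed point, Theorem~\ref{robust} applies with any $s>1$, and its conclusion fails for $s=1$. There, symmetric unimodal densities arbitrarily close to $g_L$ in $W^{1,1}$ can have arbitrarily many nonstationary attractors, or an attracting manifold with positive topological entropy.
\end{corollary}

\subsection{Reduction to an equation for the activity}

An element driven by a bounded real current $u(t)$ obeys
\begin{equation}
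\dot\alpha=V(z+u(t),\alpha),
\label{riccati}
\end{equation}
with $\alpha=e^{i\theta}$ and $z=\omega$. We first study this equation for complex $z$.

\begin{lemma}\label{memory}
Let $y=\im z>0$. Equation \eqref{riccati} has exactly one solution $\alpha[u](z,t)$ that lies in the closed disk for all real $t$. It is holomorphic in $z$. Any solution starting in the closed disk at time $t_0$ is within $C(y)e^{-y(t-t_0)}$ of it. Moreover,
\begin{equation}
|\alpha[u](z,t)-\alpha[\tilde u](z,t)|\le\|u-\tilde u\|_\infty/y .
\label{lip}
\end{equation}
\end{lemma}

\begin{proof}
With $r=|\alpha|$ we have $(r^2)^{\textstyle\cdot}=-2yr^2+(1-r^2)\im\alpha$. So after unit time the closed disk lies in a smaller disk that depends only on $y$. Let $\zeta$ solve the variational equation with a source, $\dot\zeta=i(z+u+\alpha)\zeta+j(t)$. Its hyperbolic length $m=|\zeta|/(1-r^2)$ satisfies
\begin{equation}
(1-r^2)\,\dot m\le-y(1+r^2)\,m+|j| .
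\label{contract}
\end{equation}
Taking $j=0$ shows that the flow contracts hyperbolic distances at rate at least $y$. Sending the starting time to $-\infty$ gives existence, uniqueness, holomorphy, and attraction. By \eqref{contract}, a variation that is bounded on $\R$ obeys
\begin{equation}
|\zeta|\le\|j\|_\infty/y .
\label{source}
\end{equation}
Interpolating linearly between $u$ and $\tilde u$ gives $j=i\alpha(\tilde u-u)$, and hence \eqref{lip}.
\end{proof}

For real $h\in L^1$, define
\[
\Sigma_h[u](t)=\re\int h(\omega)F\big(\alpha[u](\omega+i0,t)\big)\,d\omega .
\]
We will use the following fact. If uniformly bounded holomorphic functions tend to zero pointwise in the upper half plane, their boundary values tend to zero against every $L^1$ function. Indeed, they do so against every Lorentzian, and the Lorentzians span a dense subspace of $L^1$. Together with Lemma~\ref{memory}, this shows that $\Sigma_h[u](t)$ is continuous under bounded, locally uniform convergence of $u$.

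Now take a solution of \eqref{kinetic}, and extend $\sigma$ to negative times by a constant. Let $\Phi_t(z,\cdot)$ be the flow of \eqref{riccati} from time $0$, with $u=K\sigma$. Let $\wp_B(\theta)=(1-|B|^2)/(2\pi|e^{i\theta}-B|^2)$ be the Poisson kernel.

\begin{lemma}\label{attract}
(a) $\sigma(t)-\Sigma_g[K\sigma](t)\to0$ as $t\to\infty$.

(b) Let $\tilde g$ be rational with poles $z_k$ and weights $c_k$, and let $B$ be holomorphic in the upper half plane with $\sup|B|<1$. For all $t\ge0$,
\[
\Big|\sigma(t)-\re\sum_kc_kF\big(\Phi_t(z_k,B(z_k))\big)\Big|\le\|P\|_\infty\|f_0-\tilde g\,\wp_B\|_{L^1}.
\]
\end{lemma}

\begin{proof}
We have $\sigma(t)=\re\iint F(\Phi_t(\omega,e^{i\theta}))f_0\,d\theta\,d\omega$. For fixed $\theta$, the function $F(\Phi_t(z,e^{i\theta}))-F(\alpha[K\sigma](z,t))$ is bounded and holomorphic in $z$, and tends to zero pointwise. Test it against $f_0(\theta,\cdot)$ and integrate over $\theta$. Dominated convergence gives (a). For (b), replace $f_0$ by $\tilde g\wp_B$ in the double integral, keeping $\Phi_t$ fixed. Poisson's formula in $\theta$ and residues in $\omega$ then give the sum.
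\end{proof}

The next lemma converts the factor $1/y$ in \eqref{lip} into one derivative of the density.

\begin{lemma}\label{pairing}
Let $s>k\ge1$. Let $H$ be holomorphic in the upper half plane, with $|H(z)|\le(\im z)^{-k}$ for $\im z\le2$. For $h\in W^{s,1}$, the limit of $\int h(\omega)H(\omega+iy)\,d\omega$ as $y\downarrow0$ exists, and its modulus is at most $C_{s,k}\|h\|_{W^{s,1}}$.
\end{lemma}

\begin{proof}
Take a Littlewood-Paley decomposition $h=\sum_{j\ge0}h_j$, with $\hat h_j$ supported in $[-2^{j+1},2^{j+1}]$ and $\|h_j\|_{L^1}\le C2^{-js}\|h\|_{W^{s,1}}$. Each $h_j$ is entire, and Bernstein's inequality gives $\|h_j(\cdot+i2^{-j})\|_{L^1}\le e^2\|h_j\|_{L^1}$. Move the $j$th integral up by $2^{-j}$. It then has a limit as $y\downarrow0$, and is bounded by $e^22^{jk}\|h_j\|_{L^1}$ for $y\le1$. These bounds are summable.
\end{proof}

Since $F$ is Lipschitz, we conclude that for $s>1$,
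\begin{equation}
\|\Sigma_h[u]-\Sigma_h[\tilde u]\|_\infty\le C\|h\|_{W^{s,1}}\|u-\tilde u\|_\infty .
\label{gain}
\end{equation}

\subsection{Smooth perturbations}

We now prove Theorem~\ref{robust}. Put $h=g-g_L$, $Z(t)=\alpha[K\sigma](\mu+i\gamma,t)$, and $e=\sigma-\re F(Z)$. Then
\begin{equation}
\dot Z=V\big(\mu+i\gamma+K\re F(Z),Z\big)+iKeZ .
\label{forced}
\end{equation}
By Lemma~\ref{attract}(a), $e=\Sigma_h[K\sigma]+o(1)$, so $\limsup|e|\le C\|h\|_{L^1}$.

Choose small disjoint closed neighborhoods $U_\Gamma$ of the fixed points and cycles. If $\limsup|e|$ is small enough, $Z$ eventually stays in one of them. Otherwise there would be solutions $Z_n$ of \eqref{forced}, with $\limsup_t|e_n|\to0$, having limit points outside the interiors of all the $U_\Gamma$. Each $Z_n$ returns near its limit point at arbitrarily late times. Any accumulation point of these limit points would therefore be chain recurrent for \eqref{planar}, a contradiction.

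The activity is bounded and uniformly continuous, because $P$ is Lipschitz and $g$ is integrable. So every sequence $\sigma(t_n+\cdot)$ with $t_n\to\infty$ has a locally uniformly convergent subsequence. Each limit solves
\begin{equation}
\sigma=\Sigma_g[K\sigma]\quad\text{on }\R,
\label{complete}
\end{equation}
and its $Z$ stays in $U_\Gamma$ for all time. These are the continuations of $\Gamma$. For them, $e=\Sigma_h[K\sigma]$ exactly. We show that there is at most one, up to translation. Let $\Delta$ denote the difference between two of them.

\subsubsection{Fixed points}

The bounded function $\Delta Z$ solves a small perturbation of a hyperbolic linear equation, with a source of size $O(|\Delta e|)$. Hence $\|\Delta Z\|_\infty\le C\|\Delta e\|_\infty$, and the same bound holds for $\Delta\sigma$. By \eqref{gain},
\begin{equation}
\|\Delta e\|_\infty\le C\|h\|_{W^{s,1}}\|\Delta e\|_\infty .
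\label{small}
\end{equation}
For small $h$ the two solutions coincide. In particular a continuation equals its own translates, so it is constant.

\subsubsection{Limit cycles}

Applying \eqref{gain} to a continuation and its translate gives
\[
\|\sigma(t+\cdot)-\sigma\|_\infty\le C|t|+C\|h\|_{W^{s,1}}\|\sigma(t+\cdot)-\sigma\|_\infty .
\]
So continuations are uniformly Lipschitz.

Near $\Gamma$ take Floquet coordinates: a phase $\varphi$, with $\dot\varphi=1$ on $\Gamma$, and a transverse coordinate $\rho$. Lift $\varphi$ to $\R$ and use it as the independent variable. Then $d\rho/d\varphi=\lambda_\Gamma\rho+O(\rho^2+|e|)$, with $\lambda_\Gamma\ne0$ and a smooth remainder. Both $\sigma$ and $T=dt/d\varphi\in[\frac12,2]$ are smooth functions of $(\varphi,\rho,e)$. Comparing two continuations at equal $\varphi$, we get
\[
\|\Delta\rho\|_\infty+\|\Delta\sigma\|_\infty+\|\Delta T\|_\infty\le C\|\Delta e\|_\infty .
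\]

In this variable $d\alpha/d\varphi=T\,V(z+K\sigma,\alpha)$. Interpolate linearly between the two pairs $(T,\sigma)$. Each interpolant is a uniformly Lipschitz current in its own time, so $|\dot\alpha|\le C/y$ by \eqref{lip}. The source in the variational equation is $j=iK\alpha\,\Delta\sigma+\dot\alpha\,\Delta T/T$. Thus \eqref{source} gives
\[
|\Delta\alpha|\le C(y^{-1}+y^{-2})\|\Delta e\|_\infty .
\]
Lemma~\ref{pairing} with $k=2$ now yields \eqref{small} for $s>2$. So the continuation is unique as a function of $\varphi$. Comparing it with its shift by one turn shows that it is periodic.

This proves (b) and the uniqueness in (a). The limit in (a) follows because the $U_\Gamma$ can be shrunk as $h\to0$. For (c), take $Z_0\in\Gamma$ and $f_0$ near $g\wp_{Z_0}$, hence near $g_L\wp_{Z_0}$. By Lemma~\ref{attract}(b), $\Phi_t(\mu+i\gamma,Z_0)$ solves \eqref{forced} with a forcing that is small for all $t\ge0$. It therefore stays close to the stable set $\Gamma$. Its distance from $Z(t)$ tends to zero, so the activity converges to $\sigma_\Gamma$. \qed

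\medskip
The proof uses little of the special form of the model. Inequality \eqref{contract} holds for any velocity $\omega+B_0(\sigma)+\re[B_1(\sigma)e^{i\theta}]$ with smooth $B_0,B_1$, where $\sigma$ may be a vector of averages of $C^2$ functions. Theorem~\ref{robust} therefore holds, with the same proof, for the Winfree model with sinusoidal response~\cite{Pazo} and for the forced Kuramoto model in the frame of the forcing~\cite{CS}.

\subsection{Rough perturbations}

We turn to Theorem~\ref{wild}. We first move the steady state to a Hopf point. We then split its critical pair of eigenvalues into many pairs, chosen so that their amplitude equations contain $X$.

\subsubsection{Linear response}

For $\im z>0$, let $a(z)$ be the root of $V(z,a)=0$ in the disk, and put
\[
\Omega=z+a,\qquad q=aF'(a).
\]
From $z=-(a+1/a)/2$ we get $\im a>0$, $\im\Omega>\im z$, and $\Omega^2=z^2-1$.

The harmonic function $\im[\alpha F'(\alpha)]$ vanishes on $(-1,1)$ and equals $-P'\ge0$ on the upper semicircle. It is therefore positive in the upper half disk, so $\im q>0$. By Hopf's boundary lemma, $(\alpha F')'>0$ on $(-1,1)$. Hence $F_1>0$, and $q\Omega<0$ for real $z$ with $|z|>1$.

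It is convenient to prescribe the density $G$ of the effective frequency $\nu=\omega+K\sigma$ in the steady state. Given $G$, set
\[
\sigma_G=\re\int GF(a)\,d\nu,\qquad g(\omega)=G(\omega+K\sigma_G).
\]
The Lorentzian $G_0$ with pole $z_*$ gives $g_L$. Since $\sigma_G$ is continuous in $G\in L^1$, it suffices to make $G$ close to $G_0$ in the senses listed in Theorem~\ref{wild}.

From now on $z_k$ denotes the poles of $G$. Equation \eqref{oa} becomes $\dot\alpha_k=V(z_k+v,\alpha_k)$ with $v=K(\sigma-\sigma_G)$, and has the fixed point $\alpha_k=a(z_k)$. Its linearization is a rank-one perturbation of a stable system with eigenvalues $i\Omega(z_k)$ and their conjugates. So its eigenvalues in $\re\lambda\ge0$ are, with multiplicity, the zeros of
\begin{equation}
D_G=1-K\chi_G,\qquad \chi_G(\lambda)=\frac12\int G(\nu)\left[\frac{iq}{\lambda-i\Omega}-\frac{i\bar q}{\lambda+i\bar\Omega}\right]d\nu .
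\end{equation}
The same formula defines $\chi_h$ for any real $h$. By Lemma~\ref{pairing}, $\chi_h$ and its first two derivatives are bounded on $\re\lambda>0$ by $C\|h\|_{W^{4,1}}$.

Write $D_0,\chi_0$ for $G=G_0$. Then $D_0$ is a ratio of two stable monic real quadratics, so $|D_0|$ is bounded below on $\re\lambda\ge0$. A direct calculation gives
\begin{equation}
\im\chi_0(i\eta)=\frac{\eta\,(\eta^2+1-R)\im q_*}{|\Omega(z_*)^2-\eta^2|^2}.
\label{imchi}
\end{equation}

If $h$ is smooth and compactly supported in $|\nu|>1$, the substitution $\nu=\sqrt{1+\xi^2}$ gives
\begin{equation}
\chi_h(\lambda)=\int_0^\infty\frac{2\xi\,(W_++W_-)}{\lambda^2+\xi^2}\,d\xi,\qquad W_\pm(\xi)=\frac{\xi}{2\nu}\,|q(\pm\nu)|\,h(\pm\nu).
\label{W}
\end{equation}
In particular, $\im\chi_h(i\eta)=-\pi(W_++W_-)(\eta)$ for $\eta>0$. Thus running elements make $\im\chi$ negative, and the positive values in \eqref{imchi} come from elements at rest. When $R>1$, the two contributions cancel at one frequency.

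\subsubsection{Creating a Hopf point}

Call $G$ \emph{bell shaped} if it is symmetric about $\mu_*$ and, as a smooth function on the circle $\R\cup\{\infty\}$, has only two critical points, both nondegenerate. These are $\mu_*$ and $\infty$. Among symmetric functions this condition is $C^2$ open, and $G_0$ satisfies it.

\begin{lemma}\label{hopf}
In each case of Theorem~\ref{wild} there is a rational $G_1$, arbitrarily close to $G_0$ in the corresponding sense, such that the only zeros of $D_{G_1}$ in $\re\lambda\ge0$ are a simple pair $\pm i\xi_1$ with $\xi_1>0$. Put $\nu_1=\sqrt{1+\xi_1^2}$ and $d_1=D_{G_1}'(i\xi_1)$. In case (c), $G_1$ can be taken bell shaped, with $\nu_1$ arbitrarily close to $\sqrt R$ and $|G_1'(\nu_1)/d_1|$ arbitrarily large.
\end{lemma}

\begin{proof}
\emph{Case (a).} By \eqref{imchi} there is $\eta>0$ with $\im\chi_0(i\eta)>0$. Let $\nu=\sqrt{1+\eta^2}$, let $L$ be the Lorentzian with pole $\nu+i\beta$, and take $G=(1-p\beta)G_0+p\beta L$. For bounded $p>0$, its distance from $G_0$ in $W^{s,1}$ is $O(\beta^{1-s})$. As $\beta\to0$, two of the four eigenvalues tend to those of $Z_*$. The other two are
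\[
i\eta+\beta\left[-\frac\nu\eta+\frac{ipKq(\nu)}{2D_0(i\eta)}\right]+O(\beta^2)
\]
and its conjugate. The second term in the bracket has real part $pK^2|q(\nu)|\im\chi_0(i\eta)/(2|D_0(i\eta)|^2)>0$. So this pair crosses the imaginary axis at a bounded value of $p$.

\emph{Case (b).} Let $\xi_0=\sqrt{R-1}$. By \eqref{imchi}, $D_0(i\xi_0)$ is real. It then equals the ratio of the linear coefficients of two stable quadratics, so it is positive.

Fix a smooth cutoff $\psi\ge0$ with short support, equal to $1$ near $\xi_0$. For small $\tau$ and $0<\beta\le\tau^2$, consider the step
\[
S_\beta(\xi)=\tau\,\psi(\xi)\arctan\frac{\xi-\xi_0}{\beta}.
\]
Define $h$ by $W_+=\operatorname{sgn}(K)S_\beta$ and $W_-=0$. Put $G^\beta=(1-\int h)G_0+h$ and $D^\beta=D_{G^\beta}$. Both $\|h\|_{W^{1,1}}$ and $\sup|h/G_0|$ are $O(\tau)$, uniformly in $\beta$.

Away from $\pm i\xi_0$ we have $D^\beta=D_0+O(\tau)$. Near $i\xi_0$,
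\begin{equation}
D^\beta(\lambda)=D_0(\lambda)+\pi|K|\tau\log(\lambda-i\xi_0+\beta)+O(\tau),
\label{log}
\end{equation}
uniformly in $\beta$. Indeed, $K\chi_h+\pi|K|\tau\log(\lambda-i\xi_0+\beta)$ is real on the imaginary axis near $i\xi_0$. It extends by reflection, and the maximum principle on a fixed disk bounds it by $O(\tau)$.

Let $I=[\xi_0-\tau^2,\xi_0+\tau^2]$. For small $\tau$ we have three properties.
\begin{enumerate}
\item[(i)] $D^\beta(i\eta)\ne0$ for $\eta\ge0$ outside the interior of $I$. There $D^\beta-D_0=O(\tau|\log\tau|)$.
\item[(ii)] On $I$, $\im D^\beta(i\eta)$ has exactly one zero, which is simple and interior. It lies at $\xi_0$, because $S_\beta(\eta)/(\eta-\xi_0)\ge\pi/(4\tau)$ while $\im\chi_0(i\eta)=O(|\eta-\xi_0|)$.
\item[(iii)] For $\beta=\tau^2$, $D^\beta$ has no zeros in $\re\lambda\ge0$ and is positive at the point in (ii). For some $\beta_{\min}>0$ it is negative at that point. Both statements follow from \eqref{log}.
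\end{enumerate}

We now make the family rational. The functions $G^\beta/G_0$, for $\beta_{\min}\le\beta\le\tau^2$, form a compact family of smooth functions on the unit circle, in the coordinate $(\nu-z_*)/(\nu-\bar z_*)$. Approximate them by Poisson integrals, and these by Riemann sums. A Poisson kernel multiplied by $G_0$ is a Lorentzian. After normalizing, we obtain finite mixtures of Lorentzians, continuous in $\beta$, whose ratios to $G_0$ approximate $G^\beta/G_0$ in any given $C^k$ norm. Their functions $D$ approximate $D^\beta$ in $C^1$ on the closed half plane, so (i)--(iii) persist.

Decrease $\beta$ from $\tau^2$ until $D$ first vanishes at the point in (ii), and call that point $\xi_1$. No zero has crossed the axis before then, so there is none in $\re\lambda>0$. The zero $i\xi_1$ is simple by (ii).

\emph{Case (c).} Suppose $\mu_*>0$; otherwise exchange $W_+$ and $W_-$ and reverse the slopes below. Since $\sqrt R<\mu_*$, $G_0$ is strictly increasing near both $\pm\sqrt R$. Take the support of $\psi$ so short that $h$ is supported in $1<|\nu|<\mu_*$. With a second width $\beta'\le\tau^2$, set
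\[
W_+=S_{\beta'}+\mathbf 1_{K>0}\,S_\beta,\qquad W_-=-S_{\beta'}-\mathbf 1_{K<0}\,S_\beta .
\]
The sum $W_++W_-$ is the same as before, so the steps of width $\beta'$ do not affect $\chi_h$. All the steps rise as $\nu$ increases. Hence $h'\ge-C\tau$ everywhere, and $h'(\sqrt R)\to\infty$ as $\beta'\to0$. Add to $h$ its mirror image $h(2\mu_*-\nu)$, and define $G^\beta$ as before. It is bell shaped for small $\tau$.

The mirror image occupies frequencies $\eta$ near which $\im D_0(i\eta)$ is bounded away from zero, by \eqref{imchi}. It changes $\im D$ there by only $O(\tau)$, uniformly in $\beta$ and $\beta'$. Elsewhere its whole contribution is $O(\tau)$, and on $I$ that contribution is real. So (i), (ii), and \eqref{log} remain true. For (iii), start from $\beta=\beta'=\tau^2$ and decrease $\beta'$; no zero meets the axis.

Neither $\beta_{\min}$ nor the bound on $(D^\beta)'(i\xi_0)$ for $\beta\ge\beta_{\min}$ depends on $\beta'$. We may therefore fix $\beta'$ so small that the ratio of $|(G^\beta)'(\sqrt R)|$ to that bound is as large as we wish. Now finish as in (b), symmetrizing the rational approximations. As they improve, $\xi_1\to\xi_0$.
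\end{proof}

\subsubsection{A family of amplitude equations}

We use two standard facts~\cite{Fen,HPS}. Call a compact invariant $C^1$ manifold of a flow or diffeomorphism \emph{normally attracting} if the normal directions contract exponentially, at a rate exceeding all tangential contraction rates. First, such a manifold is asymptotically stable. It persists under $C^1$-small perturbations, as a $C^1$-close manifold that is the maximal invariant set in a fixed neighborhood. Second, suppose a smooth slow-fast system has a smooth family of linearly stable fast equilibria over a compact region. Then it has a nearby attracting slow manifold, on which the vector field is $C^1$ close to the reduced one. A normally attracting manifold of the reduced system thus gives one of the full system.

Take real numbers $\varpi_1,\dots,\varpi_n$, linearly independent over $\mathbb Q$. Let $\mathcal S$ consist of the indices $1,\dots,n$ and the ordered pairs $jk$ with $j\ne k$, and set $\varpi_{jk}=2\varpi_j-\varpi_k$. For complex amplitudes $A_m$, $m\in\mathcal S$, consider $\dot A=Y(A)$, where
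\begin{equation}
Y_m=A_m\Big[r_m+\ell_m|A_m|^2+\sum_{j\ne m}\frac{2|A_j|^2}{i(\varpi_m-\varpi_j)}\Big]+\sum_{\substack{j\ne m,\ l\\ \varpi_l=2\varpi_j-\varpi_m}}\frac{w_j}{w_m}\,\frac{A_j^2\bar A_l}{i(\varpi_j-\varpi_m)} .
\label{Y}
\end{equation}
The sums run over $\mathcal S$. The parameters $r_m$, $\ell_m$, and $w_m\ne0$ are real.

The last sum involves the three-term arithmetic progressions among the $\varpi_m$. The only nontrivial ones are $(\varpi_k,\varpi_j,\varpi_{jk})$ and their reverses. To see this, write every frequency as $2\varpi_j-\varpi_k$, allowing $j=k$, and suppose
\[
(2\varpi_a-\varpi_b)+(2\varpi_c-\varpi_d)=2(2\varpi_j-\varpi_k).
\]
Parity gives $b=d$, and then $\{a,c,k\}=\{j,j,b\}$ as multisets. If $a\ne c$, this forces $k=j$ and $\{a,c\}=\{j,b\}$.

Consequently $Y$ commutes with the action of $\T^n$ that rotates $A_k$ by $\vartheta_k$ and $A_{jk}$ by $2\vartheta_j-\vartheta_k$.

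\begin{lemma}\label{amplitude}
Given $(M,X)$ and $\varepsilon$, one can choose $n$ and the parameters so that $Y$ has a normally attracting, $\T^n$-invariant manifold $\mathcal N_0\cong M\times\T^n$ on which \eqref{realize} holds. The coordinates on it are $\vartheta_k=\arg A_k$ and a smooth $\T^n$-invariant map to $M$ defined near $\mathcal N_0$.
\end{lemma}

\begin{proof}
We first realize $X$ in a network of positive variables,
\begin{equation}
\dot J_k=J_k\Big(\hat r_k+\hat\ell_kJ_k+\sum_{j\ne k}b_{kj}J_j^2\Big),\qquad k=1,\dots,n .
\label{network}
\end{equation}
Embed $M$ in $(0,\infty)^d$, and let $\Pi$ be the nearest-point projection onto it. For large $C$, $M$ is normally attracting for the field $X(\Pi x)-C(x-\Pi x)$. On a compact neighborhood of $M$, approximate this field in $C^1$ by $\dot x_i=2x_iQ_i(x)$, with polynomials $Q_i$. Put $x_i=J_i^2$ for $i\le d$, so that $\dot J_i=J_iQ_i$.

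We compute the $Q_i$ with fast variables $J_k$, $k>d$, obeying $\epsilon\dot J_k=J_k(L_k-J_k)$. Here $L_k$ is an affine function of $J_1^2,\dots,J_{k-1}^2$, positive in the region considered. The fast system is triangular, and its equilibrium $J_k=L_k$ is linearly stable.

Consider the functions of $x$ that can be obtained as affine combinations of the equilibrium values of the $J_k^2$. They form a vector space containing $1$ and the $x_i$. If it contains $L$, it contains $(L+C)^2$ for large $C$, and hence $L^2$. So it contains all polynomials. The identity $2x_i+3=(x_i+2)^2-(x_i+1)^2$ lets us express $Q_i$ without using $J_i^2$ directly. For small $\epsilon$ we obtain a system \eqref{network} with a normally attracting copy of $M$. In the coordinate $\Pi x$, the field on it is $C^1$ close to $X$. By a small perturbation we may assume that all $b_{kj}\ne0$.

Now let $\rho$ be small, write $\Delta_{jk}=\varpi_j-\varpi_k$, and choose
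\[
r_k=\rho^2\hat r_k,\quad \ell_k=\rho\hat\ell_k,\quad w_k=1,\qquad r_{jk}=-1,\quad \ell_{jk}=0,\quad w_{jk}=-\frac1{b_{kj}\Delta_{jk}^2}.
\]
Substitute $|A_k|^2=\rho J_k$ and $A_{jk}=-i\Delta_{jk}B_{jk}A_j^2\bar A_k$ into \eqref{Y}. The phases drop out, leaving
\[
\dot J_k=2\rho^2J_k\Big(\hat r_k+\hat\ell_kJ_k+\sum_{j\ne k}J_j^2\re B_{jk}\Big),\qquad \dot B_{jk}=b_{kj}-B_{jk}+O(\rho),
\]
with a polynomial remainder. This is a slow-fast system whose reduced equation is \eqref{network}. For small $\rho$ it has a normally attracting copy of $M$. The phase velocities depend only on $(J,B)$, so the phases add only neutral directions. The product with $\T^n$ is therefore normally attracting too.
\end{proof}

The coefficients in \eqref{Y} come from a single function. Suppose $E$ is holomorphic near the points $i\varpi_m$, with
\begin{equation}
E(i\varpi_m)=0,\qquad E'(i\varpi_m)=w_m,\qquad E''(i\varpi_m)=2\ell_mw_m .
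\label{jets}
\end{equation}
Let $E_{mjk}$ be its second divided difference at $i\varpi_m,i\varpi_j,i\varpi_k$. It vanishes when the three indices are distinct. Also $E_{mjj}=w_j/[i(\varpi_j-\varpi_m)]$ for $j\neq m$, and $E_{mmm}=\ell_mw_m$. Hence
\begin{equation}
Y_m=r_mA_m+\frac1{E'(i\varpi_m)}\sum_{\varpi_j+\varpi_k-\varpi_l=\varpi_m}E_{mjk}\,A_jA_k\bar A_l ,
\label{divided}
\end{equation}
where the sum is over ordered triples in $\mathcal S$.

\begin{lemma}\label{interp}
There is a function $E(\Lambda)=\Lambda-\sum_kC_k/(\Lambda-p_k)$, with finitely many distinct $p_k$ in $\re\Lambda<0$, whose zeros in $\re\Lambda\ge0$ are exactly the points $i\varpi_m$, and which satisfies the derivative conditions in \eqref{jets} to any given tolerance. There are at least $|\mathcal S|$ of the $p_k$.
\end{lemma}

\begin{proof}
Consider
\[
E_1(\Lambda)=e^{Q(1/(\Lambda+1))}(\Lambda+1)^{1-|\mathcal S|}\prod_m(\Lambda-i\varpi_m).
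\]
Choose the polynomial $Q$ by Hermite interpolation, so that \eqref{jets} holds and $E_1=\Lambda+O(1/\Lambda)$ at infinity. The only zeros of $E_1$ are the $i\varpi_m$. Write $E_1-\Lambda$ as a Cauchy integral over the circle $|p+1|=1/2$. Its Riemann sums converge uniformly on $\re\Lambda\ge-1/4$. Restore the zeros at the $i\varpi_m$ exactly by adding $|\mathcal S|$ further poles, at fixed positions in $\re\Lambda<-2$ and with small residues. This is possible because Cauchy matrices are invertible. Rouch\'e's theorem excludes other zeros in $\re\Lambda\ge0$.
\end{proof}

\subsubsection{Splitting the Hopf point}

Fix $Y$, then $E$, then $G_1$. For small $\delta>0$, define new poles $z_k$ near $\nu_1$, and their weights, by
\[
i\Omega(z_k)=i\xi_1+\delta p_k,\qquad \tfrac12iKc_kq(z_k)=\delta^2d_1C_k .
\]
Then $\im z_k$ is positive and of order $\delta$. Put $G=G_1+h$, where
\[
h(\nu)=\frac1\pi\im\sum_kc_k\left[\frac1{\nu-z_k}-\frac1{\nu-z_*}\right].
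\]
In case (c), add $h(2\mu_*-\nu)$ as well. Its poles near the real axis, which we call mirror poles, have $|\Omega|$ larger than $\xi_1$ by a fixed amount.

The function $h$ has zero mass, and both $\|h\|_{W^{1,1}}$ and $\sup|h/G_0|$ are $O(\delta)$. So $G$ is a rational density close to $G_1$. Away from $\nu_1$, $h\to0$ in $C^2$ on the circle. Everywhere,
\[
|h'|\le\frac1\pi\sum_k\frac{|c_k|}{(\im z_k)^2}+O(\delta^2)\le C_*|d_1|
\]
for small $\delta$. In case (c), $C_*$ depends only on $E$, $K$, $P$, and $R$. There we choose $G_1$ with $|G_1'(\nu_1)|>2C_*|d_1|$, and $G$ remains bell shaped.

The weights were chosen so that
\begin{equation}
D_G(i\xi_1+\delta\Lambda)=\delta d_1\,[E(\Lambda)+O(\delta)],
\label{zoom}
\end{equation}
locally uniformly away from the $p_k$. Also $D_G=D_{G_1}+O(\delta)$ throughout $\re\lambda\ge0$. Thus all zeros in that half plane lie within $O(\delta)$ of $\pm i\xi_1$, where \eqref{zoom} and its conjugate describe them.

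Put $\lambda_m=i(\xi_1+\delta\varpi_m)$. For $0\le\kappa\ll\delta$ we impose
\[
D_G(\lambda_m+\kappa r_m)=0,\qquad m\in\mathcal S,
\]
by adjusting $|\mathcal S|$ of the $C_k$. These conditions are real-affine in the $C_k$, and after division by $\delta d_1$ their matrix tends to a Cauchy matrix. The adjustments are therefore $O(\delta+\kappa/\delta)$ and smooth in $\kappa$. They do not affect the properties of $G$ just established. At $\kappa=0$, the spectrum consists of the simple eigenvalues $\pm\lambda_m$ and of stable ones.

We compute the normal form at $\kappa=0$. The current $v$ does not vanish on any critical eigenvector, since the uncoupled system is stable. So we can choose coordinates on the center manifold with $v=\sum_m(A_m+\bar A_m)+O(|A|^2)$. All the $\lambda_m$ are near $i\xi_1$, so there are no quadratic resonances. The resonant cubic monomials are exactly those in \eqref{divided}. The normal form is therefore
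\[
\dot A_m=\lambda_mA_m+\mathcal C_m(A)+O(|A|^4),
\]
with $\mathcal C_m$ a combination of these monomials.

\begin{lemma}\label{cubic}
As $\delta\to0$, the polynomial $4\xi_1^2\delta\,\mathcal C_m$ converges to the cubic part of \eqref{divided}.
\end{lemma}

\begin{proof}
For each pole $z$ of $G$, use the coordinate $y=(\alpha-a)/(1-a\alpha)$. Then
\[
\dot y=i\Omega y+\frac{v}{2i\Omega}(1-2zy+y^2),\qquad v=K\re\sum c\,[-2q\Omega y+O(y^2)],
\]
where the sum is over all poles and $c$ is the weight. The Taylor coefficients in the bracket are bounded as $\delta\to0$.

Expand $y$ and $v$ on the center manifold into parts $y_j,v_j$ of degree $j$ in $(A,\bar A)$. Let $\mathcal L$ and $\mathcal C$ denote differentiation along the linear and cubic parts of the normal form. Thus $\mathcal L$ multiplies a monomial by $i$ times its frequency. Invariance gives
\begin{align*}
2i\Omega(\mathcal L-i\Omega)y_1&=v_1,\\
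2i\Omega(\mathcal L-i\Omega)y_2&=v_2-2zv_1y_1,\\
2i\Omega\,[(\mathcal L-i\Omega)y_3+\mathcal Cy_1]&=v_3-2z(v_1y_2+v_2y_1)+v_1y_1^2 .
\end{align*}

We need only frequencies near $0$, $\pm\xi_1$, and $\pm2\xi_1$. For the poles of $G_1$ and for $z_*$, the divisors $\mathcal L-i\Omega$ are bounded below. For the poles near $\nu_1$, they are of order $\delta$ near $+\xi_1$ and bounded below otherwise. For the mirror poles, they are bounded below near $0$ and $\pm\xi_1$, and are always at least of order $\delta$. The last two groups have weights $O(\delta^2)$.

It follows that $y_1=O(1)$, except for the coefficients of the $A_j$ at the poles near $\nu_1$, which are $O(\delta^{-1})$. In degree two, each coefficient of $v_2$, multiplied by $D_G$ at its frequency, is then $O(1)$. Since $D_G$ is bounded below near $0$ and $\pm2i\xi_1$, we get $v_2=O(1)$. Hence $y_2=O(1)$ in the first group of poles and $y_2=O(\delta^{-1})$ in the others.

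In degree three, collect in the equation for $v$ the monomials on which $\mathcal L=\lambda_m$. The terms containing $v_3$ cancel, because $D_G(\lambda_m)=0$. Those containing $\mathcal Cy_1$ sum to $-D_G'(\lambda_m)\mathcal C_m$. Every other term is $O(1)$ unless it carries three factors $\delta^{-1}$. That happens only for the poles near $\nu_1$, through the part of $v_1y_1^2$ in which $v_1$ supplies $\bar A_l$. (The part of $y_1^3$ of order $\delta^{-3}$ has frequency near $3\xi_1$ and does not contribute.) So the coefficient of $A_jA_k\bar A_l$ in $D_G'(\lambda_m)\mathcal C_m$, for each ordered triple, is
\[
\frac K2\sum_{z\text{ near }\nu_1}\frac{icq}{(2i\Omega)^2(\lambda_m-i\Omega)(\lambda_j-i\Omega)(\lambda_k-i\Omega)}+O(1)=\frac{d_1E_{mjk}}{4\xi_1^2\delta}+O(1).
\]
Here we used that the second divided difference of $1/(\Lambda-p)$ is the product of its values at the three points. Finally, $D_G'(\lambda_m)=d_1E'(i\varpi_m)+O(\delta)$ by \eqref{zoom}.
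\end{proof}

\subsubsection{Completion of the proof}

For $\kappa>0$, use the parameter-dependent center manifold~\cite{Kuz}. The critical eigenvalues are exactly $\lambda_m+\kappa r_m$, and the nonlinear terms change by $O(\kappa|A|^2)$. Replace $A$ by $2\xi_1\sqrt{\delta\kappa}\,A$. By Lemma~\ref{cubic},
\begin{equation}
\dot A_m=\lambda_mA_m+\kappa\,[Y_m(A)+\mathcal R_m(A)] .
\label{final}
\end{equation}
The remainder $\mathcal R$ is as small as we like in $C^1$ on compact sets, provided we choose the tolerance in Lemma~\ref{interp}, then $G_1$, then $\delta$, and then $\kappa$, in that order.

Since $\lambda_{jk}=2\lambda_j-\lambda_k$, the linear flow in \eqref{final} belongs to the $\T^n$ action. In the rotating frame, therefore, the time-$1/\kappa$ map is $C^1$ close to the time-one map of $Y$. In the original frame it is close to that map composed with an element of $\T^n$. These compositions form a compact family, and $\mathcal N_0$ is normally attracting for each of them. So the time-$1/\kappa$ map has an attracting invariant manifold $\mathcal N$ that is $C^1$ close to $\mathcal N_0$. It is locally maximal, and hence invariant under the flow.

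The center manifold attracts, so $\mathcal N$ is asymptotically stable in \eqref{oa}. It contains no fixed point, because the phases rotate. The linear flow does not move the coordinate in $M$, so \eqref{realize} passes from $\mathcal N_0$ to $\mathcal N$.

It remains to return to \eqref{kinetic}. Take a complete orbit in $\mathcal N$, with activity $\tilde\sigma$, and put $B(z)=r\,\alpha[K\tilde\sigma](z,0)$ with $r<1$ close to $1$. By the uniqueness in Lemma~\ref{memory}, the values of $B$ at the poles of $g$ form a point close to $\mathcal N$. Let $f_0$ be near $g\wp_B$, and drive the $\alpha_k$ from that point with the activity of the resulting solution. By Lemma~\ref{attract}(b), they solve \eqref{oa} with a uniformly small error. By Lemmas~\ref{memory} and~\ref{attract}(a), this error tends to zero. Asymptotic stability then gives convergence to $\mathcal N$. This proves Theorem~\ref{wild}. \qed

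\subsection{Broad and narrow pulses}

We now prove Corollary~\ref{cor}. For the broad pulse, $F=1+Z$. With $r=|Z|$, multiply the vector field \eqref{planar} by $(1-r^2)^{-(2+K)}$. The divergence of the product is
\[
-2\gamma\,(1-r^2)^{-(2+K)}\left[1+\frac{(2+K)r^2}{1-r^2}\right],
\]
which is negative for $K\ge-2$. So there are no periodic orbits and no closed loops of connecting orbits. Hyperbolic fixed points are finite in number, and by the Poincar\'e-Bendixson theorem every limit set is one of them. In the absence of loops they make up the chain recurrent set~\cite{Conley}. This proves (a).

For (b), take any pulse and $\gamma>1+|K|\max|F'|$. The symmetric part of the Jacobian of \eqref{planar} is then negative definite on the disk. So there is one fixed point, linearly stable and globally attracting, and the parameters are regular. As $\gamma\to\infty$ with $\mu/\gamma$ fixed, $q_*=-F_1/(2z_*)+O(\gamma^{-2})$. Hence
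\[
R=3\mu^2-\gamma^2+O(\gamma),\qquad \mu_*^2=\mu^2+O(\gamma).
\]
Thus $1<R<\mu_*^2$ if $1/\sqrt3<|\mu|/\gamma<1/\sqrt2$ and $\gamma$ is large, and Theorem~\ref{wild}(c) applies. The activity of a solution attracted to $\mathcal N$ cannot converge, since the $\alpha_k$ would then tend to a fixed point.

Taking $M$ to be a finite set gives any number of attracting tori. Next take $X$ to be the suspension of a hyperbolic automorphism of $\T^2$. For small $\varepsilon$, the flow on $\mathcal N$ has the cross section $\T^2\times\T^n$. The action of its return map on first homology has that automorphism as a quotient. Topological entropy is at least the logarithm of the spectral radius on first homology~\cite{Man}, so it is positive. \qed

\medskip
This complexity is visible in the activity itself, because the history of $\sigma$ determines the point of $\mathcal N$ by Lemma~\ref{memory}.

The construction of $\mathcal N$ also works for the narrow pulse $P=\delta$ of Ref.~\cite{OS}, if \eqref{oa} is taken as the model, with $F=(1+\alpha)/[2\pi(1-\alpha)]$. Then $q=-1/[2\pi(z+1)]$ has the required signs. We define $\chi$ by the limit in Lemma~\ref{pairing}, at the cost of one more derivative in the rational approximation. The singularity of $F(a(\nu))$ at $\nu=-1$ is integrable, and $G-G_0$ is uniformly small there, so $\sigma_G$ is still close to $\sigma_{G_0}$. We make no claim about \eqref{kinetic} for this pulse.

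\section{Conclusion}

Starting from the reduction of O'Keeffe and Strogatz~\cite{OS}, we have located the smoothness at which its predictions of steady activity stop being reliable. At regular parameters without cycles, they hold for every initial density, and for every frequency distribution close enough to the Lorentzian in more than one derivative. In particular, the bistability found for broad excitatory pulses does not depend on analyticity or on special initial data.

At one derivative this fails. Every pulse, however broad, and every nonzero coupling, of either sign, admits symmetric unimodal distributions with persistent and arbitrarily complicated oscillations. So pulse width alone cannot decide whether a unimodal population is able to oscillate. The oscillations we construct are small. This is unavoidable near a Lorentzian with a globally attracting fixed point, since the first step in the proof of Theorem~\ref{robust} needs only closeness in $L^1$.

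Several questions remain. We do not know whether steady states with $R\le1$ withstand all small perturbations in $W^{1,1}$, or whether limit cycles really require two derivatives. Our results also do not determine the critical pulse width within the Lorentzian family, or the dynamics for the uniform distribution of Ref.~\cite{KSS}. The jumps of that distribution put it at the borderline smoothness found here.

\begin{thebibliography}{99}
\bibitem{KSS} Y. Kuramoto, S. Shinomoto, and H. Sakaguchi, in \emph{Mathematical Topics in Population Biology, Morphogenesis and Neurosciences} (Springer, 1987).
\bibitem{OS} K. P. O'Keeffe and S. H. Strogatz, Phys. Rev. E \textbf{93}, 062203 (2016); arXiv:1603.08803.
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{LCT} L. F. Lafuerza, P. Colet, and R. Toral, Phys. Rev. Lett. \textbf{105}, 084101 (2010).
\bibitem{OW} O. E. Omel'chenko and M. Wolfrum, Phys. Rev. Lett. \textbf{109}, 164101 (2012).
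\bibitem{KF} V. Klinshov and I. Franovi\'c, arXiv:1906.09578.
\bibitem{PM} B. Pietras and E. Montbri\'o, arXiv:2409.18278.
\bibitem{Gast} R. Gast, S. Takasu, H. Schmidt, and A. Kennedy, arXiv:2607.09516.
\bibitem{Dietert} H. Dietert, J. Math. Pures Appl. \textbf{105}, 451 (2016); arXiv:1411.3752.
\bibitem{DF} H. Dietert and B. Fernandez, Proc. R. Soc. A \textbf{474}, 20180467 (2018); arXiv:1801.01309.
\bibitem{OA2} E. Ott and T. M. Antonsen, Chaos \textbf{19}, 023117 (2009).
\bibitem{BP} S. V. Breimesser and D. B. Pearson, Math. Phys. Anal. Geom. \textbf{3}, 385 (2000).
\bibitem{HM} G. I. Hagstrom and P. J. Morrison, arXiv:1002.1039.
\bibitem{LZ} Z. Lin and C. Zeng, Commun. Math. Phys. \textbf{306}, 291 (2011).
\bibitem{Pol} P. Pol\'a\v{c}ik, J. Differential Equations \textbf{119}, 24 (1995).
\bibitem{Vak} S. A. Vakulenko, Adv. Differential Equations \textbf{5}, 1139 (2000).
\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index} (American Mathematical Society, 1978).
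\bibitem{Pazo} D. Paz\'o and E. Montbri\'o, Phys. Rev. X \textbf{4}, 011009 (2014).
\bibitem{CS} L. M. Childs and S. H. Strogatz, Chaos \textbf{18}, 043128 (2008).
\bibitem{Fen} N. Fenichel, Indiana Univ. Math. J. \textbf{21}, 193 (1971); J. Differential Equations \textbf{31}, 53 (1979).
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds} (Springer, 1977).
\bibitem{Kuz} Yu. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd ed. (Springer, 2004), Chap. 5.
\bibitem{Man} A. Manning, in \emph{Dynamical Systems, Warwick 1974}, Lecture Notes in Mathematics Vol. 468 (Springer, 1975), p. 185.
\end{thebibliography}

\end{document}
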